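# Faster likelihoods for S+LEAF correlated noise

Claude

*Autonomous unpublished manuscript*

### An arithmetic cost nearly linear in the rank for well-sampled *celerite* kernels

## Abstract

The S+LEAF model of Delisle, Hara & Ségransan describes correlated noise by the sum of a semiseparable matrix of rank $r$ and a sparse matrix with $b_i$ entries to the left of the diagonal in row $i$. For $n$ data points, their algorithm evaluates the likelihood in $O((r^2+r\overline b+\overline{b^2})n)$ operations. The term $r^2n$ limits the number of components that a kernel can have.

We first consider arbitrary generators. We lower the exponent 2 to any number above $\omega-1$, where $\omega$ is the exponent of matrix multiplication, and we divide the memory needed for the gradient by $r$. We prove that the exponent $\omega-1$ is optimal for arithmetic circuits on every banded, block-diagonal, or staircase profile.

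Our main result is that the *celerite* kernels used in practice allow a further reduction. For a regular cadence with gaps and unequal error bars, we replace $r^2n$ by $rN$, up to logarithmic factors. Here $N$ measures the sampling. It never exceeds $(r+1)n$, and it is $O(n)$ when a fixed fraction of the cadences is observed. The algorithm is randomized, and it is exact for all but finitely many values of the jitter, which it detects. A deterministic version also gives the gradient, for the additional cost of one $r\times r$ inversion. For arbitrary observation times, the likelihood is obtained to any accuracy $\varepsilon$, with an overhead polylogarithmic in $n/\varepsilon$ and in the ratio of correlated to white noise. In that case $N=O(n)$ when the sampling resolves the timescales of the kernel.

These costs are counted in exact arithmetic. For well-conditioned matrices on a regular cadence, we also obtain a bit cost nearly linear in $r$.

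## 1. Introduction

Photometric and radial velocity time series contain stellar and instrumental noise that is correlated in time. When this noise is modeled as Gaussian with covariance $C$, each step of an inference requires the log-likelihood of the residuals $y$,

$$
\ln\mathcal L=-\tfrac12\chi^2-\tfrac12\ln\det(2\pi C),\qquad \chi^2=y^{\mathrm T}C^{-1}y. \tag{1}
$$

A dense evaluation is too slow for long series, so the covariance is usually chosen in a structured class. The *celerite* kernels (Ambikasaran 2015; Foreman-Mackey et al. 2017) are sums of damped oscillations, which we write as

$$
k(\Delta t)=\sum_{s<r}c_s\,\mathrm e^{-\mu_s\Delta t}\qquad(\Delta t\ge0,\ \operatorname{Re}\mu_s\ge0), \tag{2}
$$

with the terms arranged in complex conjugate pairs. At ordered times $t_i$, $0\le i<n$, they give a semiseparable matrix of rank $r$.

To include calibration noise, Delisle et al. (2020, hereafter DHS) added a sparse component. Their S+LEAF matrices are

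$$
C=\operatorname{diag}(A)+\operatorname{tril}(UV^{\mathrm T})+\operatorname{triu}(VU^{\mathrm T})+F. \tag{3}
$$

The generators $U$ and $V$ are $n\times r$, and tril and triu denote the strict triangular parts. The LEAF matrix $F$ is symmetric with zero diagonal, and $F_{i,j}=0$ for $j<i-b_i$. DHS proved that the Cholesky factor inherits this structure. They deduced that the likelihood and its gradient cost

$$
O\big((r^2+r\overline b+\overline{b^2})\,n\big) \tag{4}
$$

operations, where a bar denotes the mean over rows. Their gradient uses $O((r+\overline b)rn)$ memory.

The factor $r^2$ matters for kernels with many terms, such as one pair for each oscillation mode of a star. It arises because a dense $r\times r$ matrix is updated at each data point. Such an update also occurs in Kalman filters (Kelly et al. 2014; Rubenzahl et al. 2026), in the extension of S+LEAF to several series (Delisle et al. 2022), and in the recursions of Paltorp et al. (2026). Chandrasekhar recursions (Morf et al. 1974) cost $O(rn)$, but they rely on a constant time step and a constant noise level.

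For general data, the best bounds we know come from fast matrix multiplication. If two $m\times m$ matrices can be multiplied in $O(m^\theta)$ operations, then quasiseparable arithmetic of order $m$ (Pernet et al. 2023) and sparse factorization at treewidth $m$ (Solomonik 2025) cost $O(m^{\theta-1}n)$. With the usual block-sparse embedding of rank-structured matrices (e.g., Govindarajan et al. 2024), this gives $O((r+\max_ib_i)^{\theta-1}n)$ for Eq. (3). Any $\theta>\omega$ can be used. It is known that $\omega<2.372$ (Alman et al. 2025), and a recent preprint gives $\omega\le9/4$ (OpenAI 2026). The benchmark for bounded $b_i$ is thus about $r^{5/4}n$.

In this article, we sharpen this general bound so that it depends only on averages of the profile. We also show that its exponent cannot be lowered below $\omega-1$. We then obtain a cost nearly linear in $r$ for the kernel (2) on well-sampled series, without fast matrix multiplication. Table 1 summarizes the dependence on $r$.

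**Table 1.** Arithmetic cost of the likelihood for bounded $b_i$. The notation $\tilde O$ hides logarithmic factors.

| Setting | DHS | Best earlier bound | This article |
|---|---|---|---|
| Arbitrary generators | $O(r^2n)$ | $O(r^{\theta-1}n)$ | lower bound $\Omega(r^{\omega-1}n)$ |
| Kernel (2), fixed fraction of a regular cadence observed | $O(r^2n)$ | $O(r^{\theta-1}n)$ | $\tilde O(rn)$, exact outside finitely many jitter values |
| Kernel (2), arbitrary times with mean step $O(1/\max_s\lvert\mu_s\rvert)$ | $O(r^2n)$ | $O(r^{\theta-1}n)$ | $\tilde O(rn)$, to accuracy $\varepsilon$ |

Several of our ingredients are classical. The splitting of a semiseparable operator into a Volterra operator and a finite-rank term appears in Gohberg & Kaashoek (1984); see also Gohberg et al. (1985) and Gesztesy & Makarov (2003). Hairer et al. (1985) solved Volterra convolution equations with fast Fourier transforms (FFTs). Recursive low-rank corrections are used in hierarchical solvers (Ambikasaran et al. 2016). Our observation is that the Volterra splitting replaces the update of an $r\times r$ matrix by $r$ independent solves, and that each solve remains fast with gaps, unequal error bars, and a LEAF component.

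Section 2 treats arbitrary generators and then generators attached to a time grid. Section 3 applies the latter to *celerite* kernels, and Sect. 4 concludes. The lower bound and the finite precision algorithm are proved in the appendices.

## 2. The cost of the S+LEAF likelihood

### 2.1. Notation and cost model

We assume throughout that $C$ is real and positive definite, that $1\le r\le n$, and that $0\le b_i\le i$. We write $U_i$ for row $i$ of $U$, $U_I$ for the rows in a set $I$, and $\mathbf 1$ for the identity matrix. Except in Sect. 3.3 and Appendix B, we count exact operations on real or complex numbers. Comparisons, integer parts, and evaluations of exp and ln each count as one operation. In this section, $\tilde O$ hides a factor $O(\log^4 2n)$.

We fix a recursive matrix multiplication algorithm with exponent $\theta\in(2,3]$. The classical product corresponds to $\theta=3$. By cutting the factors into squares, a product with dimensions $m_1,m_2,m_3$ costs

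$$
O\big(m_1m_2m_3\min(m_1,m_2,m_3)^{\theta-3}\big). \tag{5}
$$

The inverse and determinant of a matrix of order $m$ cost $O(m^\theta)$ (Bunch & Hopcroft 1974). For a positive definite matrix, recursive halving gives the Cholesky factor and its inverse at the same cost, with $O(m^2)$ memory.

As in frontal solvers, it is convenient to describe the profile by columns. We define the front at column $j$ and its width by

$$
\Phi_j=\{i>j:\ i-b_i\le j\},\qquad w_j=|\Phi_j|,
$$

with $\Phi_{-1}=\emptyset$.

**Lemma 1.** *We have $w_{j+1}\ge w_j-1$. Moreover, $\sum_jw_j^p\le n\,\overline{b^p}$ for $p\ge1$, and $\sum_jw_j^p\le n\,\overline b^{\,p}$ for $0<p\le1$.*

*Proof.* The first claim follows from $\Phi_j\setminus\{j+1\}\subseteq\Phi_{j+1}$. For $p\ge1$, the increment $\Delta(m)=m^p-(m-1)^p$ is nondecreasing. The $m$-th smallest element $i$ of $\Phi_j$ satisfies $i-j\ge m$, so

$$
\sum_jw_j^p=\sum_j\sum_{m=1}^{w_j}\Delta(m)\le\sum_j\sum_{i\in\Phi_j}\Delta(i-j)=\sum_ib_i^p.
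$$

The case $p<1$ follows from the case $p=1$ by concavity. ∎

### 2.2. Likelihood computation with arbitrary generators

Write $C=LDL^{\mathrm T}$, with $L$ unit lower triangular and $D$ diagonal. DHS showed that

$$
L=\mathbf 1+\operatorname{tril}(UW^{\mathrm T})+G, \tag{6}
$$

where $W$ is $n\times r$ and $G$ is strictly lower triangular with the profile of $F$.

**Theorem 1.**

*(a) The factors $D,W,G$, the log-likelihood, and its gradient with respect to $A,U,V,F,y$ can be computed with $O((r+\overline b)n)$ memory in*

$$
O\Big(\sum_j(r+w_j)^{\theta-1}\Big)\ \subseteq\ O\big((r^{\theta-1}+\overline{b^{\theta-1}})\,n\big)
$$

*operations.*

*(b) Fix $n$, $r$, and the profile. Consider a circuit with gates $+,-,\times,/,\exp,\ln$ and arbitrary constants that computes $\ln\det C$ on a nonempty open set of inputs $(A,U,V,F)$. It has $\Omega(r^{\omega-1}n)$ gates. If $i-b_i$ is nondecreasing, it has $\Omega(\sum_j(r+w_j)^{\omega-1})$ gates. The implied constants are absolute.*

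The monotonicity condition holds for banded, block-diagonal, and staircase matrices. We prove part (a) here and part (b) in Appendix A.

#### 2.2.1. Cholesky decomposition by blocks

The recursions of DHS amount to defining $W$ and $G$ by the triangular systems

$$
V_j=\sum_{k\le j}L_{j,k}D_kW_k,\qquad F_{i,j}=\sum_{k\le j}L_{j,k}D_kG_{i,k}\quad(j<i). \tag{7}
$$

Induction on $j$ gives $G_{i,j}=0$ for $j<i-b_i$. Equation (6) holds because $x_k=U_iW_k^{\mathrm T}+G_{i,k}$ and $x_k=L_{i,k}$ both solve the nonsingular system $C_{i,j}=\sum_{k\le j}L_{j,k}D_kx_k$, $j<i$.

For $k\le e$, we define the row vector $\gamma_k^e$ and the matrix $S_e$ by

$$
\gamma_k^e=\big(W_k,\ (G_{i,k})_{i\in\Phi_e}\big),\qquad S_e=\sum_{k\le e}D_k(\gamma_k^e)^{\mathrm T}\gamma_k^e,
$$

so that $S_{-1}=0$. Suppose that $S_e$ is known, and consider the block $B=\{e+1,\dots,e'\}$.

Let $\Pi$ be the matrix whose row $i\in B$ is $U_i$ followed by the indicator vector of $i$ in $\Phi_e$, which is zero if $i\notin\Phi_e$. Let $P$ be the matrix that maps the coordinates of $\gamma^e$ to those of $\gamma^{e'}$. It keeps the first $r$ coordinates and those in $\Phi_e\cap\Phi_{e'}$, and fills the others with zeros. For $k\le e<i$, the entry $G_{i,k}$ vanishes unless $i\in\Phi_e$. Hence

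$$
L_{i,k}=\Pi_i(\gamma_k^e)^{\mathrm T}\quad\text{and}\quad\gamma_k^{e'}=\gamma_k^eP\qquad(k\le e,\ i\in B).
$$

Let $\Gamma$ have rows $\gamma_j^{e'}$, $j\in B$, and let $L_B,D_B$ be the diagonal blocks of $L,D$. Separating the terms $k\le e$ in $C=LDL^{\mathrm T}$ and in Eq. (7), we obtain

$$
\begin{aligned}
X&:=C_{B,B}-\Pi S_e\Pi^{\mathrm T}=L_BD_BL_B^{\mathrm T},\\
Y&:=[\,V_B,\ F_{B,\Phi_{e'}}]-\Pi S_eP=L_BD_B\Gamma,\\
S_{e'}&=P^{\mathrm T}S_eP+Y^{\mathrm T}X^{-1}Y.
\end{aligned} \tag{8}
$$

The first line gives $L_B$ and $D_B$. The second gives $W_B$ and the entries of $G$ below the block. The entries inside the block are $G_{B,B}=L_B-\mathbf 1-\operatorname{tril}(U_BW_B^{\mathrm T})$.

It remains to choose the blocks. Put $v_j=r+w_j$. We build the blocks from the last index backward, giving the block that ends at $e'$ the length $v_{e'}$, truncated at index 0. Lemma 1 gives $v_e\le v_{e'}+|B|\le2v_{e'}$. The block therefore costs $O(v_{e'}^\theta)$ operations and $O(v_{e'}^2)$ memory.

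If $e\ge0$ and $e'$ are consecutive block ends, then $e'-e=v_{e'}\ge v_e/2$. The windows $\{j:e\le j<e+v_e/2\}$ are thus disjoint, and $v_j\ge v_e/2$ in each of them. The last end has $v_{n-1}=r\le n$. It follows that, for $p\ge1$,

$$
\sum_{\text{block ends }e}v_e^p\le(2^p+1)\sum_jv_j^{p-1}. \tag{9}
$$

Taking $p=\theta$ gives the cost of the factorization.

#### 2.2.2. Likelihood and derivatives

Let $u=L^{-1}y$ and $f_e=\sum_{k\le e}u_k(\gamma_k^e)^{\mathrm T}$. The same separation of terms gives

$$
x:=y_B-\Pi f_e=L_Bu_B,\qquad f_{e'}=P^{\mathrm T}f_e+Y^{\mathrm T}X^{-1}x.
$$

The block contributes $\ln\det X$ to $\ln\det C$ and $x^{\mathrm T}X^{-1}x$ to $\chi^2$.

For the gradient, we use checkpointing (Griewank & Walther 2008). We store $S_e$ and $f_e$ at the block ends only, which takes $O((r+\overline b)n)$ memory by Eq. (9) with $p=2$. We then visit the blocks in reverse order.

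A block step consists of a bounded number of matrix sums, products, selections of entries, inverses, and log-determinants. The backpropagation rule of each of these uses a bounded number of such operations, since $\mathrm dX^{-1}=-X^{-1}(\mathrm dX)X^{-1}$ and $\mathrm d\ln\det X=\operatorname{tr}(X^{-1}\mathrm dX)$. The reverse step thus has the same cost and memory bounds as the forward step. Together with Lemma 1, this proves Theorem 1(a). ∎

### 2.3. Likelihood computation with grid generators

By Theorem 1(b), a cost below $r^{\omega-1}n$ requires information on $U$ and $V$. We call them *grid generators of order $q$* if they are given in the form

$$
U_{i,s}=z_s^{\,m_i}\sum_{p<q}\alpha_{i,p}\beta_{p,s},\qquad V_{i,s}=z_s^{-m_i}\sum_{p<q}\alpha'_{i,p}\beta'_{p,s}, \tag{10}
$$

with integers $m_0\le\dots\le m_{n-1}$. The other coefficients may be complex, and transposes are taken without conjugation. Each $z_s$ is given by its logarithm, so that a power costs $O(1)$ operations.

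For an interval $I$ of indices, we define the effective length

$$
\ell(I)=|I|+\sum_{i:\ i,i+1\in I}\min(m_{i+1}-m_i,\,r).
$$

We write $N$ for the effective length of the whole series, so that $n\le N\le(r+1)n$. We call jitter a constant added to all the $A_i$.

**Theorem 2.** *Let $C$ have grid generators of order $q$. For fixed values of the other parameters, the following holds for all but $O(n\log2n)$ values of the jitter.*

*(a) The log-likelihood and its gradient with respect to $A$, $F$, $y$, and the continuous parameters in Eq. (10) can be computed deterministically in*

$$
\tilde O\Big(q^2rN+\big(r\,\overline b^{\,\theta-2}+\overline{b^{\theta-1}}\big)n\Big)+O(r^\theta) \tag{11}
$$

*operations. Each further linear system with matrix $C$ then costs $\tilde O(q^2N+\overline bn+r^2)$.*

*(b) The log-likelihood alone can be computed by a randomized algorithm whose answer is always exact, with expected cost*

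$$
\tilde O\Big(q^2rN+\big(r\overline b+\overline{b^{\theta-1}}\big)n\Big). \tag{12}
$$

*Both algorithms detect the exceptional values. If $F=0$, a value is exceptional only when $A_i=U_iV_i^{\mathrm T}$ for some $i$.*

For $q=1$ and $\theta=3$, Eq. (12) is Eq. (4) with $r^2n$ replaced by $rN$, up to logarithmic factors. These algorithms do not form the Cholesky factor. At an exceptional value, one can fall back on Theorem 1.

#### 2.3.1. Removing the upper semiseparable part

We set

$$
H=C-VU^{\mathrm T},\qquad
H_{i,j}=\begin{cases}
F_{i,j}&(i<j),\\
A_i-U_iV_i^{\mathrm T}&(i=j),\\
F_{i,j}+U_iV_j^{\mathrm T}-V_iU_j^{\mathrm T}&(i>j).
\end{cases} \tag{13}
$$

Only the LEAF component remains above the diagonal. If $H$ is invertible, put $R=\mathbf 1+U^{\mathrm T}H^{-1}V$. The determinant lemma and the Woodbury identity give

$$
\det C=\det H\,\det R,\qquad C^{-1}=H^{-1}-H^{-1}VR^{-1}U^{\mathrm T}H^{-1}. \tag{14}
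$$

In particular, $R$ is invertible. The main task is now to compute $\det H$ and to solve $r$ systems with $H$.

#### 2.3.2. Fast products with the generators

When an interval $I$ is cut into consecutive intervals $I_1$ and $I_2$, we write $K_I=U_{I_2}V_{I_1}^{\mathrm T}-V_{I_2}U_{I_1}^{\mathrm T}$.

**Lemma 2.** *After $O(q^2rn)$ preliminary operations, the following holds for every interval $I$ and every cut.*

*(i) Each of $U_I$, $V_I$, $U_I^{\mathrm T}$, $V_I^{\mathrm T}$ can be applied to a vector in $O(q(\ell(I)+r)\log^22r)$ operations.*

*(ii) The matrix $K_I$ can be applied to a vector in $O(q^2\ell(I)\log^22r)$ operations.*

*Proof.* We precompute the powers $z_s^{\pm m_i}$, the matrices $U$ and $V$, and the tables

$$
k_{p,p'}(m)=\sum_s\beta_{p,s}\beta'_{p',s}z_s^m\qquad(|m|<r).
$$

This takes $O(qrn+q^2r^2)$ operations.

(i) Let $\mathcal V=(z_s^m)_{0\le m,s<r}$. Applying $\mathcal V^{\mathrm T}$ is the evaluation of a polynomial at $r$ points. The vector $\mathcal Vx$ lists the first $r$ Taylor coefficients of $\sum_sx_s/(1-z_s\zeta)$ in $\zeta$, which are found by adding the fractions along a binary tree. Both tasks cost $O(r\log^22r)$ for arbitrary $z_s$ (von zur Gathen & Gerhard 2013, Chaps. 9–10).

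Cut $I$ greedily into runs, where a run that starts at $i_0$ contains all subsequent $i\in I$ with $m_i-m_{i_0}<r$. Between two successive starts, the terms $\min(m_{i+1}-m_i,r)$ sum to at least $r$. There are thus at most $1+\ell(I)/r$ runs. On a run $J$,

$$
(Ux)_i=\sum_{p<q}\alpha_{i,p}\,\big(\mathcal Vx^{(p)}\big)_{m_i-m_{i_0}},\qquad x^{(p)}_s=z_s^{m_{i_0}}\beta_{p,s}x_s.
$$

This costs $O(q(|J|+r\log^22r))$, and so does the transposed map. Summing over the runs proves the claim for $U_I$ and $U_I^{\mathrm T}$. For $V_I$, we use the nodes $1/z_s$.

(ii) If $\ell(I)\ge r$, we apply (i). Otherwise no gap in $I$ reaches $r$, so $|m_i-m_j|<\ell(I)<r$ for all $i,j\in I$. In this case

$$
U_iV_j^{\mathrm T}=\sum_{p,p'}\alpha_{i,p}\,k_{p,p'}(m_i-m_j)\,\alpha'_{j,p'},
$$

and $V_iU_j^{\mathrm T}$ is the same expression with $i$ and $j$ exchanged. After adding the contributions that share a grid point, the product reduces to $O(q^2)$ convolutions of length $O(\ell(I))$. We compute these by FFT. ∎

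#### 2.3.3. Solving with $H$

We split $\{0,\dots,n-1\}$ recursively down to single indices, cutting where the front is narrow. For an interval $I$ with $|I|\ge2$, at least $\lfloor|I|/2\rfloor\ge|I|/3$ cuts satisfy $|I|/4\le|I_1|\le3|I|/4$. Among them, we choose one that minimizes $w_e$, where $e=\max I_1$. The resulting tree has depth $O(\log2n)$.

Put $\Psi_I=\Phi_e\cap I$, $d_I=|\Psi_I|$, and $\Sigma_p(I)=\sum_{j\in I}w_j^p$. The choice of the cut ensures that

$$
d_I\le|I|,\qquad|I|\,d_I^{\,p}\le3\,\Sigma_p(I)\quad(p>0). \tag{15}
$$

Let $H_I$ be the principal submatrix of $H$ on $I$. We call a jitter value exceptional if $H_I$ is singular for some node $I$ of the tree. Since $\det H_I$ is a monic polynomial of degree $|I|$ in the jitter, there are at most $\sum_I|I|=O(n\log2n)$ such values. If $F=0$, then $H$ is triangular, and only a zero diagonal entry can cause an exception. We now assume that the jitter is not exceptional.

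By Eq. (13), the upper right block of $H_I$ is $F_{I_1,I_2}$, whose nonzero columns lie in $\Psi_I$. Let $E_I$ consist of the columns of the identity indexed by $\Psi_I$. Then

$$
H_I=T_I+X_IE_I^{\mathrm T},\qquad
T_I=\begin{pmatrix}H_{I_1}&0\\K_I+F_{I_2,I_1}&H_{I_2}\end{pmatrix},\qquad
X_I=\begin{pmatrix}F_{I_1,\Psi_I}\\0\end{pmatrix}.
$$

With $Z_I=T_I^{-1}X_I$ and $R_I=\mathbf 1+E_I^{\mathrm T}Z_I$, we have

$$
\det H_I=\det H_{I_1}\det H_{I_2}\det R_I,\qquad H_I^{-1}=\big(\mathbf 1-Z_IR_I^{-1}E_I^{\mathrm T}\big)T_I^{-1}. \tag{16}
$$

The correction is absent when $d_I=0$. We compute and store $Z_I$, $R_I^{-1}$, and $\det H_I$ from the leaves upward. An exceptional jitter would be detected here, as a zero leaf or a singular $R_I$.

*Cost of a solve.* Suppose that the required matrices are stored, and apply $T_I^{-1}$ or $H_I^{-1}$ to $a$ vectors at once. Forward substitution with $T_I$ calls each child once. Each node $J$ of the subtree is therefore visited once.

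At an internal node $J$, we perform one product with $K_J$, $O(a|J|)$ additions, and products with $Z_J$, $R_J^{-1}$, and the rows $\Psi_J$ of $F_{J_2,J_1}$. A leaf needs $a$ divisions. By Eq. (5), the last three products cost

$$
O\big(|J|\,d_J\,a\min(d_J,a)^{\theta-3}\big)\subseteq O\big(|J|\,(a\,d_J^{\theta-2}+d_J^{\theta-1})\big).
$$

The nodes at a given depth are disjoint, so their effective lengths sum to at most $\ell(I)$. Lemma 2(ii) and Eq. (15) then bound the cost of the solve by

$$
O\Big(\big[q^2a\,\ell(I)\log^22r+a\,\Sigma_{\theta-2}(I)+\Sigma_{\theta-1}(I)\big]\log2n\Big). \tag{17}
$$

When $a\ge r$, the first term in the brackets can be replaced by $|I|a^{\theta-1}$, by using dense products. If $|J|\ge r$, applying $K_J$ through its generators costs $O(|J|ar^{\theta-2})$. If $|J|<r$, forming $K_J$ and then applying it costs $O(a|J|^{\theta-1})$. Both are $O(|J|a^{\theta-1})$.

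When $a=1$, the three dense products at $J$ cost only $O(|J|d_J)$. By Eq. (15) and Lemma 1, one system with $H$ therefore costs

$$
\tilde O(q^2N+\overline bn). \tag{18}
$$

*Cost of the stored matrices.* Computing $Z_I$ is a solve with $a=d_I$. Since $aw^{\theta-2}\le a^{\theta-1}+w^{\theta-1}$, Eq. (15) gives

$$
|I|a^{\theta-1}\le3\,\Sigma_{\theta-1}(I),\qquad a\,\Sigma_{\theta-2}(I)\le4\,\Sigma_{\theta-1}(I).
$$

We use Eq. (17) when $d_I<r$ and its dense variant otherwise. In both cases the cost is

$$
O\Big(\big[q^2r\,\ell(I)\log^22r+\Sigma_{\theta-1}(I)\big]\log2n\Big).
$$

This also covers the inversion of $R_I$, because $d_I^\theta\le|I|d_I^{\theta-1}$. Summing over the tree and using Lemma 1, all the stored matrices and $\det H$ cost

$$
\tilde O\big(q^2rN+\overline{b^{\theta-1}}\,n\big). \tag{19}
$$

#### 2.3.4. Computing the likelihood and its derivatives

We compute $H^{-1}V$ by a solve at the root with $a=r$. We then form $R$ by $r$ applications of Lemma 2(i), and compute its inverse and determinant in $O(r^\theta)$ operations. Equations (17) and (19) and Lemma 1 bound the total by Eq. (11).

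Equation (14) now gives $\det C$. It also gives $C^{-1}y$ from two solves with $H$ and one product with each of $U^{\mathrm T}$, $R^{-1}$, and $V$. This costs $\tilde O(q^2N+\overline bn+r^2)$ and yields $\chi^2$.

Once the pivots of the dense inversions are fixed, the computation is a circuit that is valid in a neighborhood of the input. Reverse differentiation computes all partial derivatives of a scalar circuit at a constant multiple of its size (Baur & Strassen 1983; Griewank & Walther 2008). This proves Theorem 2(a).

For part (b), we do not form $R$. We use the following result on Wiedemann's method (Wiedemann 1986; Chen et al. 2002). For a nonsingular matrix of order $r$ over an infinite field, the determinant and the solution of a linear system can be computed without error, using an expected $O(r)$ matrix-vector products and $\tilde O(r^2)$ other operations. By Eq. (18) and Lemma 2(i), a product with $R$ costs $\tilde O(q^2N+\overline bn)$. Adding Eq. (19) and using $r\le N$ gives Eq. (12). ∎

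## 3. Application to *celerite* kernels

We now take $C_{i,j}=k(|t_i-t_j|)+F_{i,j}$ for $i\ne j$, with the kernel (2), and we set $t_0=0$. The diagonal $A$ and the LEAF component remain arbitrary. The generators are

$$
U_{i,s}=c_s\mathrm e^{-\mu_st_i},\qquad V_{i,s}=\mathrm e^{\mu_st_i}.
$$

For a time step $h>0$, we define

$$
N_h=n+\sum_{i<n-1}\min\Big(\frac{t_{i+1}-t_i}h,\ r\Big). \tag{20}
$$

We always have $N_h\le(r+1)n$. We have $N_h=O(n)$ if the mean interval between observations is $O(h)$. This remains true after inserting $O(n/r)$ interruptions of any duration.

### 3.1. Regular cadence with gaps

If $t_i=hm_i$ with integer $m_i$, the generators have the form (10), with $q=1$ and $z_s=\mathrm e^{-\mu_sh}$. Moreover, $A_i-U_iV_i^{\mathrm T}=A_i-k(0)$, which is the white noise variance when $F=0$. We obtain the following consequence.

**Corollary 3.** *For observations on a regular cadence $h$, Theorem 2 holds with $q=1$ and $N=N_h$. If $F=0$ and all white noise variances are positive, no exception occurs.*

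In particular, for bounded $b_i$, $N_h=O(n)$, and a nonexceptional jitter, the exact likelihood has expected cost $\tilde O(rn)$. The likelihood and gradient together cost $\tilde O(rn+r^\theta)$ deterministically. With classical matrix products, this is $\tilde O(rn)$ as soon as $n\ge r^2$.

### 3.2. Arbitrary observation times

For irregular times, we expand the generators about grid points, as Anderson & Dahleh (1996) did for nonuniform Fourier transforms.

**Theorem 4.** *Let the times be arbitrary, and suppose that the $\mu_s$ lie in $g$ given discs of radius $1/h$. Let $C\succeq\sigma^2\mathbf 1$ with $\sigma>0$, let $c=\sum_s|c_s|$, and let $0<\varepsilon<1$. Then $\ln\det C$ can be computed with absolute error at most $\varepsilon$, and $\chi^2$ with relative error at most $\varepsilon$. The expected cost is given by either Eq. (11) or Eq. (12), with*

$$
N=N_h,\qquad q=O\Big(g\log\frac{2n(1+c/\sigma^2)}{\varepsilon}\Big).
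$$

*No value of the jitter is excluded.*

One can always take $g=1$ and any $h\le1/\max_s|\mu_s|$. When the modes form a few narrow groups, the sampling only needs to resolve the width of each group.

*Proof.* Write $t_i=hm_i+\tau_i$, with $m_i$ an integer and $0\le\tau_i<h$. Since $m_{i+1}-m_i\le1+(t_{i+1}-t_i)/h$, the effective length is at most $2N_h$.

Assign to each term a disc center $\zeta_s$ with $|\mu_s-\zeta_s|\le1/h$. We give conjugate centers to conjugate terms, which at most doubles the number of discs. Let

$$
\psi(x)=\mathrm e^{-x}\sum_{j<d}\frac{x^j}{j!},\qquad x_{i,s}=(\mu_s-\zeta_s)\tau_i,
$$

and set $\hat U_{i,s}=U_{i,s}\psi(-x_{i,s})$ and $\hat V_{i,s}=V_{i,s}\psi(x_{i,s})$. With $z_s=\mathrm e^{-\mu_sh}$, we have

$$
\hat U_{i,s}=z_s^{m_i}\sum_{j<d}\big(\mathrm e^{-\zeta_s\tau_i}\tau_i^j\big)\,\frac{c_s(\zeta_s-\mu_s)^j}{j!},
$$

and a similar formula for $\hat V$. The factor in parentheses depends on $s$ only through its center. We index $p$ by pairs (center, $j$), and set $\beta_{p,s}=\beta'_{p,s}=0$ when that center is not $\zeta_s$. This shows that $\hat U,\hat V$ are grid generators of order $q\le2gd$.

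We have $|x_{i,s}|\le1$, $\psi(0)=1$, and $\psi'(x)=-\mathrm e^{-x}x^{d-1}/(d-1)!$. Thus $|\psi-1|\le\delta:=\mathrm e/(d-1)!$ on the unit disc. Choose the least $d$ such that

$$
\delta\le\frac{\varepsilon}{12n^2(1+c/\sigma^2)}.
$$

This gives the stated bound on $q$.

For $i>j$, we have $|U_{i,s}V_{j,s}|\le|c_s|$. Replacing the generators therefore changes each off-diagonal entry by at most $3\delta c$. The matrix remains real and symmetric, and it changes by at most $\varepsilon\sigma^2/(4n)$ in spectral norm.

Finally, we add a jitter drawn from $O(n\log2n)$ equally spaced values in $[0,\varepsilon\sigma^2/(4n)]$. We take enough values that at least half are not exceptional, and we draw again after a failure. The resulting matrix $\hat C$ satisfies

$$
(1-\eta)C\preceq\hat C\preceq(1+\eta)C,\qquad\eta=\frac{\varepsilon}{2n}\le\frac12.
$$

The log-determinant changes by at most $2n\eta=\varepsilon$, and the relative change in $\chi^2$ is at most $2\eta\le\varepsilon$. We conclude by applying Theorem 2 to $\hat C$. ∎

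With the cost (11), the algorithm also returns the exact gradient of the log-likelihood of $\hat C$.

### 3.3. Overflows and finite precision

The matrix $H$ contains the growing exponentials $\mathrm e^{\mu_s(t_i-t_j)}$, $i>j$, whose contributions cancel in Eq. (14). We therefore do not claim that the algorithms of Theorems 2 and 4 are stable in floating-point arithmetic. The nearly linear dependence on $r$ can nevertheless be obtained with short numbers, by a different algorithm whose cost depends on the conditioning.

**Proposition 5.** *Let $t_i=hm_i$, $M=n+m_{n-1}$, $b=\max_ib_i$, and $0<\varepsilon<1$. Suppose that $\mathbf 1\preceq C\preceq\kappa\mathbf 1$ and $\sum_s|c_s|\le\kappa$ for a given $\kappa\ge2$, and that $\|y\|\le1$. Given $c_s,z_s,A,F,y$ to $O(\log(M\kappa/\varepsilon))$ bits, one can compute $\ln\det C$ and $\chi^2$ deterministically, with absolute error at most $\varepsilon$, in*

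$$
\sqrt\kappa\,(r+b)(M+bn)\operatorname{polylog}(M\kappa/\varepsilon)
$$

*bit operations.*

The proof is given in Appendix B.

## 4. Conclusion

The cost of the S+LEAF likelihood depends on what is known about the generators. When they are arbitrary, the exponent of the rank is exactly $\omega-1$. On monotone profiles, the same exponent governs the LEAF component. The gradient can be computed within a constant multiple of the memory occupied by the input.

For *celerite* kernels on well-sampled series, the exponent of the rank drops to one in exact arithmetic, while gaps, unequal error bars, and a LEAF component are all retained. The result is exact on a regular cadence, outside finitely many jitter values, and it holds to any prescribed accuracy at irregular times.

Our results are asymptotic, and we have not tested an implementation. Two questions remain open. The first is whether the factor $\sqrt\kappa$ in Proposition 5 can be made logarithmic. The second is whether a cost below $r^{\omega-1}n$ is possible for *celerite* kernels when the sampling is so sparse that $N_h$ is of order $rn$.

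## Appendix A: Lower bound for arbitrary generators

We prove Theorem 1(b). The passage from a determinant to a matrix product follows Strassen (1973) and Baur & Strassen (1983). Here we extract many independent products from one S+LEAF matrix.

We use two facts about complex tensors (Bürgisser et al. 1997, Chaps. 15 and 20).

1. The tensors of border rank at most $\rho$ form a closed algebraic variety, and linear substitutions in the three arguments do not increase the border rank.
2. If the trilinear form $\sum_{k=1}^p\operatorname{tr}(X_kY_kZ_k)$, in independent square matrices of orders $n_k$, has border rank at most an integer $\rho>p$, then $\sum_kn_k^\omega\le\rho$. This is the asymptotic sum inequality of Schönhage (1981).

Suppose that a circuit with $\mathcal S$ gates computes $f=\ln\det C$ on an open set. It must read every $A_i$, so $\mathcal S\ge n/2$.

*The third derivative.* Reverse differentiation gives a circuit of size $O(\mathcal S)$ for $\nabla f$. Expand its gates to second order about a point of the open set. The quadratic part of a gate is a linear combination of the quadratic parts of its arguments and of at most three products of their linear parts. The quadratic parts of all components of $\nabla f$ thus lie in the span of $O(\mathcal S)$ products of linear forms. Hence the tensor $\nabla^3f$ has rank $O(\mathcal S)$ throughout the open set.

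The entries of $\nabla^3f$ are rational functions whose denominators are powers of $\det C$. The polynomial equations expressing the border rank bound therefore hold identically. Consequently, $\nabla^3f$ has border rank $O(\mathcal S)$ at every input with $\det C\ne0$.

*Extracting matrix products.* Restrict the inputs to an affine subspace on which $C=\mathbf 1+E$, with $E$ symmetric and linear in the parameters. At $E=0$, the third derivative is

$$
(E_1,E_2,E_3)\mapsto2\operatorname{tr}(E_1E_2E_3). \tag{A.1}
$$

Suppose that $E$ can be any block-diagonal symmetric matrix with zero diagonal and blocks of orders $3n_1,\dots,3n_p$. Divide each block into three equal parts. Restrict $E_1$ to entries between parts 1 and 2, $E_2$ to entries between parts 2 and 3, and $E_3$ to entries between parts 3 and 1. The form (A.1) becomes $2\sum_k\operatorname{tr}(X_kY_kZ_k)$. Since $p\le n\le2\mathcal S$, the asymptotic sum inequality gives

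$$
\sum_kn_k^\omega=O(\mathcal S). \tag{A.2}
$$

*The semiseparable component.* For $r<3$, the bound $\mathcal S\ge n/2$ suffices. Otherwise, let $m=\lfloor r/3\rfloor$ and take $p=\lfloor n/(3m)\rfloor$ consecutive groups $Q_k$ of $3m$ indices. For $\eta>0$, set $A_i=1$, $F=0$, and

$$
U_{Q_k}=\eta^k\,[\,E^{(k)},\ 0\,],\qquad V_{Q_k}=\eta^{-k}\,[\,\mathbf 1,\ 0\,].
$$

Here $E^{(k)}$ is an arbitrary symmetric matrix of order $3m$ with zero diagonal, and the remaining rows of $U$ and $V$ are zero.

Then $C-\mathbf 1$ is linear in the $E^{(k)}$. Its diagonal blocks are $E^{(k)}$, and its block $(k,k')$ is $\eta^{k-k'}E^{(k)}$ for $k>k'$. The border rank bound for Eq. (A.1) holds for every $\eta>0$. By closedness, it holds in the block-diagonal limit $\eta\to0$. Equation (A.2) yields $\mathcal S=\Omega(pm^\omega)=\Omega(r^{\omega-1}n)$.

*The LEAF component.* Suppose that $i-b_i$ is nondecreasing. Then $\Phi_j=\{j+1,\dots,j+w_j\}$, and the profile allows every off-diagonal entry within the interval $Q_j=\{j,\dots,j+w_j\}$.

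Examine these intervals in order of decreasing length, keeping each one that is disjoint from those already kept. Every $Q_j$ meets a kept interval $Q$ with $|Q|\ge|Q_j|$. A given $Q$ plays this role for at most $2|Q|$ indices $j$. Therefore

$$
\sum_j(1+w_j)^{\omega-1}\le2\sum_{Q\ \mathrm{kept}}|Q|^\omega.
$$

The intervals with $|Q|\le2$ contribute $O(n)$. For the others, we set $A_i=1$ and $U=V=0$, and apply Eq. (A.2) with $E=F$ and orders $\lfloor|Q|/3\rfloor\ge|Q|/5$. This gives $\sum_jw_j^{\omega-1}=O(\mathcal S)$. Adding the bounds for the two components completes the proof. ∎

## Appendix B: Likelihood computation in finite precision

We prove Proposition 5. We split the log-determinant into low-rank updates, as in divide-and-conquer methods for matrix functions (Cortinovis et al. 2022). The updates have explicit factors, so no dense matrix of order $r$ is needed. Put $\Lambda=\log(M\kappa/\varepsilon)$.

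Halve the index set recursively. At a node $I=I_1\cup I_2$, let $e=\max I_1$. We have $C_{I_2,I_1}=XY^{\mathrm T}$, where $X$ and $Y$ have at most $r+b$ columns. The first $r$ columns are

$$
X_{i,s}=c_sz_s^{m_i-m_e},\qquad Y_{j,s}=z_s^{m_e-m_j}.
$$

For each of the at most $b$ indices $i\in\Phi_e\cap I$, we append the $i$-th unit vector to $X$ and the column $F_{I_1,i}$ to $Y$. Since $|z_s|\le1$, all entries have modulus at most $2\kappa$.

Let $C_0$ be the block-diagonal part of $C_{I,I}$, let $E=C_{I,I}-C_0$, and let $C_\tau=C_0+\tau E$. For $0\le\tau\le1$, the spectrum of $C_\tau$ lies in $[1,\kappa]$. Writing $X^{(s)},Y^{(s)}$ for the columns extended by zeros to $I$, we have

$$
\ln\det C_{I,I}-\ln\det C_0=\int_0^1\varphi(\tau)\,\mathrm d\tau,\qquad
\varphi(\tau)=\operatorname{tr}(C_\tau^{-1}E)=2\sum_s(Y^{(s)})^{\mathrm T}C_\tau^{-1}X^{(s)}.
$$

The sum of these $n-1$ integrals and of the $\ln A_i$ is $\ln\det C$. It suffices to compute each term to within $\varepsilon/(2n)$.

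*Quadrature.* We have $\varphi(\tau)=\sum_k\eta_k/(1+\tau\eta_k)$, where the $\eta_k$ are the eigenvalues of $C_0^{-1}E$. Changing signs on $I_2$ shows that $C_0+E$ and $C_0-E$ are orthogonally similar. Both are therefore $\succeq\mathbf 1\succeq C_0/\kappa$, which gives $|\eta_k|\le1-1/\kappa$. Hence $\varphi$ is analytic and bounded by $2n\kappa$ on the disc $|\tau|\le1+1/(2\kappa)$.

Cut $[0,1]$ at the points $1-2^{-j}$, for $1\le j\le\lceil\log_22\kappa\rceil$. For a piece of length $l$, the disc of radius $3l/2$ about its midpoint lies in the disc above. The Taylor polynomial of degree $d$ thus approximates $\varphi$ on the piece to within $O(n\kappa3^{-d})$. Gauss quadrature has positive weights, so $O(\Lambda)$ nodes on each piece give the required accuracy.

*Solving.* At each quadrature node, we apply $C_\tau^{-1}$ to at most $r+b$ vectors. We use the Chebyshev expansion of $1/x$ on $[1,\kappa]$. Its $j$-th coefficient has modulus at most $2\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^j$, so a degree $O(\sqrt\kappa\Lambda)$ suffices.

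We evaluate the expansion by the three-term recurrence. An error made at one step propagates over $j$ further steps through a Chebyshev polynomial of the second kind, whose norm is at most $j+1$. All vector norms, all error amplification factors, and the derivative of $\varphi$ on $[0,1]$ are thus polynomially bounded in $M\kappa/\varepsilon$. Fixed-point numbers with $O(\Lambda)$ bits suffice for the inputs, the quadrature rule, and the recurrence.

*Cost.* We tabulate $k(hm)$ for $0\le m<M$ once, in $rM\Lambda^{O(1)}$ bit operations. A product with $C_\tau$ consists of a bounded number of convolutions with this table and one banded product. It costs $(M_I+b|I|)\Lambda^{O(1)}$ bit operations, where $M_I=|I|+m_{\max I}-m_{\min I}$.

The $M_I$ sum to at most $M$ on each of the $O(\log2n)$ levels. Multiplying by the number of vectors, the degree, and the number of quadrature nodes gives the stated bound. One more solve, with $C$ and $y$, gives $\chi^2$. ∎
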